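# Matrix Completion at the Minimax Rate of Each Low-Rank Missing Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for matrix completion under non-uniform missingness are usually governed by the smallest observation probability, and say little when the probabilities span several orders of magnitude. We study the model of Mao, Wong and Chen, in which the probabilities are a known transform of an unknown low-rank matrix. We estimate them with a convex loss that automatically discounts poorly sampled entries, and complete the target by trimmed inverse probability weighting. We bound the error by an explicit functional of the whole probability matrix, and prove a lower bound in terms of the same functional. Suppose that the mechanism has bounded rank, and that its probabilities lie between an inverse power of the dimension and a constant below one. Then, for every individual probability matrix, the estimator is minimax optimal up to logarithmic factors, even against estimators that know the probabilities. It is optimal up to a constant when the target rank exceeds a polylogarithmic threshold and the noise is not small. It is computable in polynomial time for all ranks.

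**Keywords:** Calibration; Inverse probability weighting; Minimax rate; Nuclear norm.

## 1 Introduction

Matrix completion asks for an estimate of a low-rank matrix $A_\star\in\mathbb R^{n_1\times n_2}$ from noisy observations of some of its entries. The problem is well understood when all entries are equally likely to be seen (Candès and Recht, 2009; Koltchinskii et al., 2011). In rating data, however, the observation probabilities $\theta_{ij}$ vary greatly. Write $\theta_L$ and $\theta_U$ for the smallest and largest of them, and $r_A$ for the target rank. Let $n=n_1+n_2$, and assume $n_1\asymp n_2$ in this introduction.

Mao, Wong and Chen (2021) proposed the model $\theta_{ij}=f(m_{\star,ij})$, where $f$ is known and $M_\star$ has low rank $r_M$. They estimate $M_\star$ by maximum likelihood and then apply inverse probability weighting. Under non-uniform missingness, the best mean squared error that they derive from their main result, Theorem 4, has order

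$$
\frac{\theta_U}{\theta_L}\cdot\frac{r_A\log n}{n\theta_L}. \tag{1.1}
$$

This is also the rate of the unweighted estimator of Klopp (2014). They show that the true weights remove the factor $\theta_U/\theta_L$, and they expect estimated weights to do as well. In their data example this factor is estimated to exceed 20,000.

Later work has treated parts of this problem. Ma and Chen (2019) also use a likelihood estimate of low-rank probabilities. Wang et al. (2021) remove $\theta_U$ by balancing weights, at the slower rate $(n\theta_L)^{-1/2}$ for targets of bounded max-norm. Liu and Weng (2024) remove the logarithm from Klopp's bound. The recent bound of Chen et al. (2026), for a joint low-rank model, still contains $\theta_U/\theta_L^2$. Semi-random methods (Cheng and Ge, 2018; Kelner et al., 2024; Gao et al., 2026) need no model for the probabilities, but their guarantees are again expressed through $\theta_L$. Bounds adapted to the sampling pattern are available for known monotone probabilities and random factors (Xi et al., 2024), and for additive or rank-one targets (Chen et al., 2024).

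We show that under a low-rank mechanism the difficulty of the problem is measured by

$$
\Psi(R)=\max\Big\{\sum_{i,j}\min\Big(1,\frac{s_i+t_j}{\theta_{ij}}\Big):\ s\in\mathbb R_+^{n_1},\ t\in\mathbb R_+^{n_2},\ \|s\|_1+\|t\|_1\le R\Big\}. \tag{1.2}
$$

The vectors $s$ and $t$ play the role of leverage scores. Chen et al. (2015) showed that noiseless recovery is possible when each $\theta_{ij}$ exceeds the sum of its row and column leverage scores by a logarithmic factor. Thus $\Psi$ roughly counts the undersampled entries under the least favorable leverage scores.

Our results go beyond earlier work in three respects. Here we take the noise level and the entry bound to be constants, and $\theta_U$ to be bounded away from one.

(i) Estimated weights attain the rate $(r_A+\alpha r_M)/(n\theta_L)$ once $n\theta_L\ge\log^2n$, where $\alpha\asymp1+\log(\theta_U/\theta_L)$. For $r_M=O(r_A)$, this is at least as good as the known-weight bound of Mao et al. (Corollary 1).

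(ii) For bounded $r_M$ and $\theta_L\ge n^{-O(1)}$, the minimax risk at *each* probability matrix is $\Psi(r_A)/(n_1n_2)$ up to logarithmic factors. The match is up to constants once $r_A$ exceeds a power of $\log n$ (Theorems 3 and 4). This risk can vanish polynomially fast while $1/(n\theta_L)$ diverges.

(iii) One polynomial-time estimator attains this risk without knowing the probabilities. It needs bounded target entries, but no incoherence or singular value condition.

## 2 Model and Method

### 2.1 General Setup

Let $n_1,n_2\ge2$ and $y_{ij}=a_{\star,ij}+\epsilon_{ij}$. We observe the binary matrix $W=(w_{ij})$ and those $y_{ij}$ for which $w_{ij}=1$. Put $\theta_{ij}=\Pr(w_{ij}=1)$ and $\Theta_\star=(\theta_{ij})$. The loss is

$$
d^2(A,A_\star)=\|A-A_\star\|_F^2/(n_1n_2),
$$

so rarely observed entries count as much as the others.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. A *line* is a row or a column. Throughout, $L=\log n$.

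### 2.2 Low-rank Modeling of $M_\star$

Let $I$ be a known compact interval and let $1\le\alpha\le n$. The linear predictor is a low-rank member of the convex set

$$
\mathcal M=\{M:\ m_{ij}\in I\text{ for all }i,j,\quad \max m_{ij}-\min m_{ij}\le\alpha\}.
$$

The inverse link $f$ is continuously differentiable on $I$, and for some $\kappa>1$ it satisfies there

$$
0<f\le1-\kappa^{-1},\qquad \kappa^{-1}\le(\log f)'\le1. \tag{2.1}
$$

We extend $f$ to $\mathbb R$ by continuing $\log f$ with slope one outside $I$. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $\kappa$.

For the logistic link, $(\log f)'=1-f$, so (2.1) only keeps the probabilities away from one. Mao et al. write $M_\star=\mu_\star\mathbf 1\mathbf 1^{\mathsf T}+Z_\star$ with $\|Z_\star\|_\infty\le\alpha_2$, which corresponds to $\alpha=\max(1,2\alpha_2)$. They compute their non-uniform rates under $\theta_U\asymp e^{\mu_\star+\alpha_2}$, and this allows a bounded $\kappa$.

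### 2.3 Inverse Probability Weighting: Motivations and Challenges

The variance of a weighted risk depends on the line sums of $1/\theta_{ij}$. For a set $B$ of entries, define

$$
V(B)=\max_{\text{lines }\ell}\ \sum_{(i,j)\in\ell\setminus B}\theta_{ij}^{-1}.
$$

Giving up the entries in $B$ costs order $|B|$ in squared error, and weighting the others suggests a cost of order $r_AV(B)$. A similar trade-off underlies trimming in causal inference (Crump et al., 2009). Here it is dual to (1.2).

**Lemma 1.** *The function $\Psi$ is nondecreasing, and $\Psi(kR)\le k\Psi(R)$ for $k\ge1$. Moreover,*

$$
\Psi(R)\le\min_B\{|B|+RV(B)\}\le2\Psi(R).
$$

There are two obstacles to reaching this value. First, the likelihood has noise of order $(n\theta_U)^{1/2}$ but curvature as low as $\theta_L$, so its usual analysis brings back the ratio $\theta_U/\theta_L$. Second, the best $B$ is unknown, and the probabilities on it may be impossible to estimate. The loss below addresses both.

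## 3 Estimation of $\Theta_\star$

### 3.1 Calibration with adaptive floors

Fix $\lambda\ge1$ and put $\tau=L/\lambda$. For $u\ge0$, define

$$
g(m)=\frac1{f(m)+\tau},\qquad \phi(m)=\int_m^\infty g(x)\,dx,\qquad G(m,u)=m+\int_m^\infty\frac{\tau+u}{f(x)+\tau+u}\,dx.
$$

The function $\phi$ is convex, and $G$ is convex in $m$ and concave in $u$. Since $\partial_uG=\int_m^\infty f/(f+\tau+u)^2$ and $f'\le f\le\kappa f'$, we have

$$
\partial_mG=\frac{f(m)}{f(m)+\tau+u},\qquad \frac1{f(m)+\tau+u}\le\partial_uG\le\frac\kappa{f(m)+\tau+u}. \tag{3.1}
$$

Let

$$
H(M)=\max_{s,t\ge0}\Big\{\sum_{i,j}G(m_{ij},s_i+t_j)-2\kappa\lambda^2(\|s\|_1+\|t\|_1)\Big\}. \tag{3.2}
$$

By (3.1), the maximum is attained in $[0,n]^n$. The function $H$ is convex, being a maximum of convex functions. We take

$$
\widehat M\in\arg\min_{M\in\mathcal M}F(M),\qquad F(M)=\sum_{i,j}w_{ij}\phi(m_{ij})+H(M)+C_1\lambda\|M\|_*, \tag{3.3}
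$$

and set $\widehat\theta_{ij}=f(\widehat m_{ij})$.

When $s=t=0$ and $\tau\to0$, the derivative of the unpenalized loss is $1-w_{ij}/f(m_{ij})$. This is the calibration score used with observed covariates by Imai and Ratkovic (2014) and Tan (2020). The new element is the maximization in (3.2). It places a floor $s_i+t_j$ under the probabilities in poorly sampled lines, which limits their influence and preserves convexity.

### 3.2 Trimming the weights

The raw weights are $v_{ij}=w_{ij}/(\widehat\theta_{ij}+\tau)$. We reduce them as little as possible subject to a variance constraint:

$$
\widehat\omega\in\arg\max\Big\{\sum_{i,j}\omega_{ij}:\ 0\le\omega_{ij}\le v_{ij},\ \text{every line of }\omega\text{ has Euclidean norm at most }20\lambda\Big\}. \tag{3.4}
$$

Related controls on rows and columns appear in Keshavan et al. (2010) and Kelner et al. (2024). Ties in (3.3) and (3.4) are broken using $W$ alone.

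## 4 Estimation of $A_\star$

For a given $\lambda$, the estimator is

$$
\widehat A_\lambda\in\arg\min_{\|A\|_\infty\le a}\Big\{\sum_{i,j}\widehat\omega_{ij}(y_{ij}-a_{ij})^2+C_2(\sigma+a)\lambda\|A\|_*\Big\}, \tag{4.1}
$$

where $a$ bounds the target entries and $\sigma$ is the noise scale.

We choose $\lambda$ by the method of Lepski (1990). Given upper bounds $r_A,r_M\ge1$ on the two ranks, put

$$
\nu=\max(1,\sigma^2/a^2),\qquad R_0=\nu r_A+\alpha^2r_M,\qquad \Lambda=\{2^k:0\le k\le\lceil\log_2n\rceil\}.
$$

Let $\widehat\lambda$ be the smallest $\lambda\in\Lambda$ such that

$$
\|\widehat A_\lambda-\widehat A_{\lambda'}\|_F^2\le C_3a^2R_0\lambda'^2\quad\text{for all }\lambda'\in\Lambda\text{ with }\lambda'\ge\lambda. \tag{4.2}
$$

The final estimator is $\widehat A=\widehat A_{\widehat\lambda}$. The constants $C_1,C_2,C_3$ are fixed in the proofs.

The procedure solves $O(L)$ convex programs, and evaluating $H$ is a concave maximization in $n$ variables. The proofs are unchanged if (3.3) and (3.4) are solved to additive accuracy $1$, and (4.1) to accuracy $a^2$. The ellipsoid method therefore computes $\widehat A$ in polynomial time, whatever the ranks, provided that $f$ is efficiently computable and the endpoints of $I$ are polynomially bounded.

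## 5 Theoretical Properties

All proofs are in the supplementary material below.

### 5.1 Probabilities of observation

**C1.** The $w_{ij}$ are independent Bernoulli variables with means $\theta_{ij}=f(m_{\star,ij})$, and are independent of the errors.

**C2.** The link satisfies (2.1), $M_\star\in\mathcal M$ and $\operatorname{rank}(M_\star)\le r_M$.

Call a set $B$ of entries *$\lambda$-admissible* if every line $\ell$ satisfies

$$
\sum_{(i,j)\in\ell\setminus B}\frac1{\theta_{ij}+\tau}\le\lambda^2,\qquad \#\{(i,j)\in\ell\setminus B:\theta_{ij}<\tau\}\le\lambda. \tag{5.1}
$$

Let $N(\lambda)$ be the smallest size of such a set. Both conditions weaken as $\lambda$ grows, the first because it reads $\sum(\lambda^2\theta_{ij}+L\lambda)^{-1}\le1$. Hence $N$ is nonincreasing. Define

$$
\mathcal E(\lambda)=N(\lambda)+\alpha r_M\lambda^2+\alpha\lambda\{r_MN(\lambda)\}^{1/2}.
$$

**Theorem 1.** *Assume C1–C2 and let $\lambda\ge1$. With probability at least $1-Cn^{-3}$,*

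$$
\sum_{i,j}\min\{1,\log^2(\widehat\theta_{ij}/\theta_{ij})\}\le C\mathcal E(\lambda)
$$

*and*

$$
\min\{d^2(\widehat M,M_\star),\alpha^2\}\le C\alpha^2\,\frac{r_M\lambda^2+N(\lambda)}{n_1n_2}.
$$

For example, suppose that $n_1\asymp n_2$, that $n\theta_L\ge L^2$, and that $n\theta_L/r_M$ is large. The choice $\lambda^2=n/\theta_L$ gives $N(\lambda)=0$, so $d^2(\widehat M,M_\star)=O\{\alpha^2r_M/(n\theta_L)\}$. The likelihood bound in Lemma 1 of Mao et al. decays only as $(n^{1/2}\theta_L)^{-1}$.

### 5.2 Target matrix

**C3.** The errors are independent and centered, and $(\mathsf E|\epsilon_{ij}|^p)^{1/p}\le\sigma p$ for all integers $p\ge2$.

**C4.** $\operatorname{rank}(A_\star)\le r_A$ and $\|A_\star\|_\infty\le a$.

Condition C3 follows from the Bernstein condition of Mao et al., with $\sigma=\max(c_\sigma,\eta)$ in their notation. The matrices $A_\star$ and $M_\star$ may be related in any way.

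**Theorem 2.** *Assume C1–C4 and let $\lambda\ge1$. With probability at least $1-Cn^{-3}$,*

$$
d^2(\widehat A_\lambda,A_\star)\le C\,\frac{(\sigma^2+a^2)r_A\lambda^2+a^2\mathcal E(\lambda)}{n_1n_2}.
$$

**Corollary 1.** *Let $V=V(\emptyset)$. If $\lambda^2\ge\max\{V,\min(LV,L^2/\theta_L^2)\}$, then Theorem 2 holds with $\mathcal E(\lambda)=\alpha r_M\lambda^2$. In particular, if $n\theta_L\ge L^2$, the choice $\lambda^2=n/\theta_L$ gives*

$$
d^2(\widehat A_\lambda,A_\star)\le C\,\frac{(\sigma^2+a^2)r_A+a^2\alpha r_M}{(n_1\wedge n_2)\theta_L}. \tag{5.2}
$$

*For every $\theta_L$, the choice $\lambda^2=Ln/\theta_L$ gives (5.2) with an extra factor $L$.*

In the regime discussed by Mao et al., $r_M=O(1)$ and $\alpha\asymp1+\log(\theta_U/\theta_L)$. There Corollary 1 is never worse than (1.1), and it replaces the ratio $\theta_U/\theta_L$ by at most its logarithm. The first statement also shows that $\theta_L$ can be replaced, at the cost of at most a factor $L$, by the smallest harmonic mean of the probabilities along a line.

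Our main result uses the freedom to give up entries. Put

$$
K=(1+4\alpha)^{r_M}.
$$

**Theorem 3.** *Assume C1–C4. With probability at least $1-Cn^{-2}$, and also in expectation,*

$$
d^2(\widehat A,A_\star)\le\frac{Ca^2}{n_1n_2}\inf_{\lambda\ge1}\{R_0\lambda^2+N(\lambda)\} \tag{5.3}
$$

*and*

$$
d^2(\widehat A,A_\star)\le\frac{Ca^2}{n_1n_2}\,\Psi\big(\min\{R_0L,\ R_0+KL^2\}\big). \tag{5.4}
$$

### 5.3 Comparison with Estimators That Know the Probabilities

Fix $\Theta_\star$, and let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Define

$$
\mathfrak R(\Theta_\star)=\inf_{\widetilde A}\ \sup_{A_\star\text{ satisfying C4}}\mathsf E\,d^2(\widetilde A,A_\star).
$$

The infimum is over all estimators, including those that use $\Theta_\star$ and unlimited computation.

**Theorem 4.** *Under C1–C2,*

$$
\mathfrak R(\Theta_\star)\ge c\,\Big\{(\sigma\wedge a)^2+\frac{a^2}L\Big\}\,\frac{r_A}{r_A+K}\,\frac{\Psi(\nu r_A)}{n_1n_2}.
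$$

**Corollary 2.** *The following hold for every $\Theta_\star$ in the model.*

*(a) If $\sigma\ge a$ and $r_A\ge\alpha^2r_M+KL^2$, then*

$$
\sup_{A_\star}\mathsf E\,d^2(\widehat A,A_\star)\asymp\mathfrak R(\Theta_\star)\asymp\frac{a^2\,\Psi(\sigma^2r_A/a^2)}{n_1n_2}.
$$

*(b) For all $\sigma\ge0$ and $r_A\ge1$, the maximum risk of $\widehat A$ is at most $C\alpha^2r_MKL^2\,\mathfrak R(\Theta_\star)$.*

If $r_M$ is bounded and $\alpha$ is polylogarithmic in $n$, then the threshold in (a) and the factor in (b) are polylogarithmic. One can take $\alpha=O(L)$ whenever $\theta_L\ge n^{-O(1)}$.

*Power-law missingness.* Let $n_1=n_2=q$, fix $\beta>0$, and let $q^{-1}\le\rho\le1$. Consider the logistic model

$$
m_{\star,ij}=\log\rho+\beta\log(i/q)+\beta\log(j/q),
$$

for which $r_M=2$ and $\theta_{ij}\asymp\rho(ij/q^2)^\beta$. Section S7 shows that

$$
\Psi(R)/q^2\asymp\{R/(q\rho)\}^{1/(1+\beta)},\qquad 1\le R\le q\rho, \tag{5.5}
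$$

with constants depending on $\beta$. Take $\sigma=a=1$ and $r_A\le q\rho$. Then $\{r_A/(q\rho)\}^{1/(1+\beta)}$ is both the minimax rate and the rate of $\widehat A$, up to logarithms in general and up to constants when $r_A\gtrsim L^4$. For $\beta=\rho=1$ and bounded rank, this rate is $q^{-1/2}$. In the same case (1.1) has order $q^3\log q$, and the known-weight bound has order $q\log q$.

*Mechanisms of large rank.* The factor $K$ in Theorem 4 cannot be replaced by a polynomial in $r_M$, $\alpha$ and $L$. Section S7 gives a mechanism with $r_M=O(L^3)$ and $\alpha=O(L)$ for which $\Psi(1)\ge q^{3/2}$, while Theorem 2 gives squared Frobenius error $O(qL^4)$.

## 6 Concluding Remarks

Under a missing mechanism of bounded rank, the functional $\Psi$ determines the minimax risk at each probability matrix in the sense of Corollary 2, and estimated weights attain that risk. The upper bounds hold for every $r_M$, but our optimality statement is informative only when $K$ is moderate. We have assumed a known link, upper bounds on the ranks, and probabilities bounded away from one. The exact logarithmic factors for very small target rank or noise remain open, and we have not studied the estimator numerically.

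## Supplementary Material

Indices $ij$ are omitted inside sums when no confusion can arise.

### S1 Tools

If $Z$ is a sum of independent variables with values in $[0,h]$, then $e^x\le1+2x$ on $[0,1]$ gives

$$
\mathsf Ee^{Z/h}\le e^{2\mathsf EZ/h},\qquad \Pr(Z>2\mathsf EZ+4hL)\le n^{-4}. \tag{S.1}
$$

If $Z\ge0$ and the maximum of $k$ independent copies of $Z$ has mean at most $\mu$, then

$$
\Pr(Z>2\mu)\le1/k. \tag{S.2}
$$

Indeed, Markov's inequality gives $\{1-\Pr(Z>2\mu)\}^k\ge1/2$.

We use Corollary 3.5 of Bandeira and van Handel (2016), applied to the symmetric dilation, in the following form. Let $D$ be a fixed $d_1\times d_2$ matrix whose lines have Euclidean norm at most $v$. Let $\xi$ have independent centered entries satisfying the moment bound in C3. Then

$$
\mathsf E\|D\circ\xi\|\le C\sigma\{v+\|D\|_\infty\log(d_1+d_2)\}. \tag{S.3}
$$

If $\operatorname{rank}(Z)\le r$, then for every $X$,

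$$
\|Z+X\|_*-\|Z\|_*\ge\|X\|_*-3r^{1/2}\|X\|_F. \tag{S.4}
$$

To see this, project $X$ on both sides onto the orthogonal complements of the singular spaces of $Z$. Call the result $X''$, and put $X'=X-X''$. Then $\|Z+X''\|_*=\|Z\|_*+\|X''\|_*$, so the left side is at least $\|X\|_*-2\|X'\|_*$. Finally, $X'$ has rank at most $2r$ and $\|X'\|_F\le\|X\|_F$.

This decomposition and the use of contraction below are standard in matrix completion (Negahban and Wainwright, 2012; Klopp, 2014).

**Lemma S1.** *Let $z_{ij}\in[0,\lambda/L]$ be fixed, with all line sums of $\theta z^2$ at most $2\kappa\lambda^2$. Let $h$ be $2$-Lipschitz with $h(0)=0$, and let $\rho>0$. With probability at least $1-n^{-4}$,*

$$
\sup_{\|X\|_*\le\rho}\Big|\sum z_{ij}(w_{ij}-\theta_{ij})h(x_{ij})\Big|\le C\lambda\rho.
$$

*Proof.* Take $k=n^4$ independent copies $W^{(l)}$. The maximum of the $k$ suprema is a single supremum over arrays $(X^{(l)})_{l\le k}$ with one nonzero layer. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), its mean is at most

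$$
8\rho\,\mathsf E\max_l\|z\circ W^{(l)}\circ\xi^{(l)}\|,
$$

where the $\xi^{(l)}$ have independent random signs as entries. The last maximum is the norm of a block diagonal matrix with $n^5$ lines. By the first part of (S.1) and Jensen's inequality, its largest squared line norm has mean at most $4\kappa\lambda^2+5L(\lambda/L)^2$. Applying (S.3) conditionally on the $W^{(l)}$ bounds the display by $C\lambda\rho$. Now use (S.2). ∎

**Lemma S2.** *Under C2, the rows can be split into at most $K$ classes such that $\theta_{ij}\le e\,\theta_{i'j}$ for all $j$ whenever $i$ and $i'$ share a class. The same holds for the columns.*

*Proof.* The rows of $M_\star$ lie in a space of dimension at most $r_M$, and have diameter at most $\alpha$ in the maximum norm. Choose a maximal subset with pairwise distances above $1/2$. Comparing the volumes of balls of radii $1/4$ and $\alpha+1/4$ in that space shows that the subset has at most $K$ members. Assign each row to a nearest member. Each class has diameter at most one, and $(\log f)'\le1$. ∎

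### S2 The floors at the true parameter

Fix $\lambda$, and write $N=N(\lambda)$ and $\mathcal E=\mathcal E(\lambda)$. Let $B_0$ be an admissible set of size $N$. Let $(s,t)$ attain (3.2) at $M_\star$, and put

$$
u_{ij}=s_i+t_j,\qquad z_{ij}=\frac1{\theta_{ij}+\tau+u_{ij}},\qquad g_{\star,ij}=\frac1{\theta_{ij}+\tau},\qquad S=\|s\|_1+\|t\|_1.
$$

All these quantities are deterministic.

By optimality of $(s,t)$, each line sum of $\partial_uG(m_{\star,ij},u_{ij})$ is at most $2\kappa\lambda^2$, with equality when the corresponding $s_i$ or $t_j$ is positive. By (3.1), every line sum of $z$ is therefore at most $2\kappa\lambda^2$. As $\theta z\le1$, Lemma S1 applies to $z$ and to its restriction to any fixed set.

Multiply the equalities by $s_i$ and $t_j$ and add them. Then (3.1) and (5.1) give

$$
2\lambda^2S\le\sum uz\le N+\sum_{B_0^c}\frac{s_i+t_j}{\theta_{ij}+\tau}\le N+\lambda^2S.
$$

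Thus $\lambda^2S\le N$ and $\sum uz\le2N$. Define

$$
B=B_0\cup\{(i,j):u_{ij}z_{ij}>1/2\},\qquad U=\{(i,j)\notin B:\theta_{ij}\ge\tau\}.
$$

The set $B$ is admissible and $|B|\le5N$. On $U$ we have $u\le\theta+\tau\le2\theta$, so $\theta z\ge1/4$.

Let $\psi(x)=\min(|x|,x^2)$. We claim that with probability at least $1-Cn^{-3}$,

$$
\|z\circ(W-\Theta_\star)\|\le C\lambda, \tag{S.5}
$$

$$
\sum uzw\min(\kappa/\theta,3\alpha/\tau)\le4\kappa N+12\alpha\lambda, \tag{S.6}
$$

$$
\sum_Bwg_\star\le10N+4\lambda,\qquad \sum_{\ell\setminus B}wg_\star^2\le6\lambda^2\ \text{ for every line }\ell, \tag{S.7}
$$

and, for all $X$ with $\|X\|_\infty\le3\alpha$,

$$
\sum_{B^c}\psi(x)\le4\sum_Uzw\psi(x)+C\lambda(1+\|X\|_*). \tag{S.8}
$$

Inequality (S.5) is Lemma S1 with $h(x)=x$ and $\rho=1$.

Inequalities (S.6) and (S.7) follow from (S.1). The three sums have means at most $2\kappa N$, $5N$ and $\lambda^2$. Their summands are at most $3\alpha\lambda/L$, $\lambda/L$ and $\lambda^2/L^2$, respectively.

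For (S.8), note that $\|X\|_*\le3n^3$. Apply Lemma S1 to $z1_U$ and $\psi$, at the $O(L)$ radii $1,2,4,\dots$ needed to cover this range. Since $\theta z\ge1/4$ on $U$, this bounds $\sum_U\psi(x)$ by the right side of (S.8). The set $B^c\setminus U$ has at most $\lambda$ entries in each line. Any sign matrix supported on it has spectral norm at most $\lambda$, by Schur's test. Hence $\sum_{B^c\setminus U}|x|\le\lambda\|X\|_*$, which proves (S.8).

In Sections S3 and S4 we work on the event (S.5)–(S.8).

### S3 Proof of Theorem 1

Consider any $M\in\mathcal M$ such that $F(M)\le F(M_\star)$ and $\Delta=M-M_\star=(\delta_{ij})$ satisfies $\|\Delta\|_\infty\le3\alpha$. Define

$$
b_{ij}=\phi(m_{ij})-\phi(m_{\star,ij})+g_{\star,ij}\delta_{ij}=\int_{m_{\star,ij}}^{m_{ij}}\{g_{\star,ij}-g(x)\}\,dx\ge0,
$$

$$
Q=\sum_{(i,j)\notin B\ \text{or}\ \delta_{ij}\le0}w_{ij}b_{ij},\qquad T=\sum_{B^c}\psi(\delta_{ij}).
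$$

We first show that

$$
Q+T\le C\mathcal E. \tag{S.9}
$$

*Step 1: the basic inequality.* The pair $(s,t)$ is optimal in (3.2) at $M_\star$ and feasible at $M$. Convexity of $G$ in $m$ therefore gives

$$
H(M)-H(M_\star)\ge\sum\{G(m,u)-G(m_\star,u)\}\ge\sum\theta z\delta.
$$

At an entry with $\delta\le0$, the inequality $g_\star\ge z$ gives

$$
\phi(m)-\phi(m_\star)\ge b-z\delta.
$$

At an entry with $\delta>0$, we have $\phi(m_\star)-\phi(m)\le3\alpha/\tau$, and also

$$
\phi(m_\star)-\phi(m)\le\int_{m_\star}^\infty\frac{\kappa f'}{f^2}=\frac\kappa\theta.
$$

Split $\phi(m)-\phi(m_\star)$ into the fractions $1-uz$ and $uz$, and use $(1-uz)g_\star=z$. This gives

$$
\phi(m)-\phi(m_\star)\ge(1-uz)b-z\delta-uz\min(\kappa/\theta,3\alpha/\tau).
$$

Outside $B$ we have $1-uz\ge1/2$. Multiplying by $w$, summing, and using (S.4)–(S.6), we obtain

$$
0\ge F(M)-F(M_\star)\ge\frac Q2-C\lambda\|\Delta\|_*-C(N+\alpha\lambda)+C_1\lambda\big(\|\Delta\|_*-3r_M^{1/2}\|\Delta\|_F\big).
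$$

Choose $C_1$ to exceed the constant in (S.5) by one. Then

$$
Q+\lambda\|\Delta\|_*\le C\big(N+\alpha\lambda+\lambda r_M^{1/2}\|\Delta\|_F\big). \tag{S.10}
$$

*Step 2: curvature.* Take an entry in $U$, so that $\tau\le\theta$. If $|x-m_\star|\le1$, then $f(x)\in[\theta/e,e\theta]$. For almost every such $x$,

$$
\phi''(x)=\frac{f'(x)}{\{f(x)+\tau\}^2}\ge\frac{f(x)}{\kappa\{f(x)+\theta\}^2}\ge\frac1{6\kappa\theta}\ge\frac z{6\kappa}.
$$

It follows that $b\ge z\psi(\delta)/(12\kappa)$, by Taylor's formula when $|\delta|\le1$ and by convexity otherwise. Hence (S.8) gives $T\le C(Q+\lambda+\lambda\|\Delta\|_*)$. We also have

$$
\|\Delta\|_F^2\le3\alpha T+45\alpha^2N. \tag{S.11}
$$

Combining these bounds with (S.10) yields

$$
Q+T\le C\big\{N+\alpha\lambda+\lambda(\alpha r_MT)^{1/2}+\alpha\lambda(r_MN)^{1/2}\big\}.
$$

The term containing $T$ is at most $T/2+C\alpha r_M\lambda^2$. This proves (S.9).

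Since $\mathcal E\le2\alpha(r_M\lambda^2+N)$, inequalities (S.9) and (S.11) imply

$$
\sum\min(1,\delta^2)\le T+5N\le C\mathcal E,\qquad \|\Delta\|_F^2\le C\alpha^2(r_M\lambda^2+N). \tag{S.12}
$$

*Step 3: localization.* If $\|\widehat M-M_\star\|_\infty\le3\alpha$, take $M=\widehat M$. The theorem follows from (S.12), because $|\log(\widehat\theta/\theta)|\le|\delta|$.

Otherwise, take $M$ on the segment from $M_\star$ to $\widehat M$ with $\|\Delta\|_\infty=3\alpha$. Convexity gives $M\in\mathcal M$ and $F(M)\le F(M_\star)$. Any two entries of $\Delta$ differ by at most $2\alpha$, so $|\delta_{ij}|\ge\alpha\ge1$ for all $i,j$. Then (S.12) gives

$$
n_1n_2\le C\mathcal E,\qquad n_1n_2\le C(r_M\lambda^2+N).
$$

Both conclusions of the theorem again follow. ∎

### S4 Proofs of Theorem 2 and Corollary 1

Let $X=\widehat A_\lambda-A_\star$, so that $\|X\|_\infty\le2a$. In the second case of Step 3 above, $\|X\|_F^2\le4a^2n_1n_2\le Ca^2\mathcal E$, and we are done. We may therefore assume that (S.9) holds for $M=\widehat M$.

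*Step 1: inaccurate weights have small total mass.* Write $\widehat g=g(\widehat m)$, and define the sets of entries

$$
P_+=\{\widehat g>e^2g_\star\},\qquad P_-=\{\widehat g<e^{-2}g_\star\}.
$$

The function $\log g$ is decreasing and $1$-Lipschitz. On $P_+$ we thus have $\delta<-2$, and $g\ge\widehat g/e$ on $[\widehat m,\widehat m+1]$. Therefore $b\ge(e^{-1}-e^{-2})\widehat g\ge\widehat g/5$. On $P_-$ we have $\delta>2$, and $g\le g_\star/e$ on $[\widehat m-1,\widehat m]$. Therefore $b\ge g_\star/2\ge z/2$. By the definition of $Q$,

$$
\sum_{P_+}v\le5Q,\qquad \sum_{U\cap P_-}zw\le2Q. \tag{S.13}
$$

*Step 2: trimming removes little mass.* Set the entries of $v$ on $B\cup P_+$ to zero. By (S.7), the lines of the resulting matrix have norm at most $e^2\sqrt6\,\lambda<20\lambda$, so it is feasible in (3.4). Consequently,

$$
\sum(v-\widehat\omega)\le\sum_{B\cup P_+}v\le5Q+e^2\sum_Bwg_\star\le C\mathcal E.
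$$

Outside $P_-$ we have $zw\le e^2v$. With (S.13), this gives

$$
\sum_Uzwx^2\le e^2\sum vx^2+8a^2Q\le e^2\sum\widehat\omega x^2+Ca^2\mathcal E.
$$

Apply (S.8) to $X/(2a)$ and add the contribution of $B$, which is at most $20a^2N$. We get

$$
\|X\|_F^2\le C\Big(\sum\widehat\omega x^2+a\lambda\|X\|_*+a^2\mathcal E\Big). \tag{S.14}
$$

*Step 3: the noise.* Given $W$, the matrix $\widehat\omega$ is fixed. Its entries are at most $\lambda/L$, and its line norms are at most $20\lambda$. Apply (S.3) to the block diagonal matrix formed from $n^4$ conditionally independent copies of $\widehat\omega\circ\epsilon$, and then apply (S.2). With probability at least $1-n^{-4}$,

$$
\|\widehat\omega\circ\epsilon\|\le C'\sigma\lambda.
$$

Take $C_2=2C'+1$. Comparing $\widehat A_\lambda$ with $A_\star$ in (4.1) and using (S.4), we obtain

$$
\sum\widehat\omega x^2+(\sigma+a)\lambda\|X\|_*\le3C_2(\sigma+a)\lambda r_A^{1/2}\|X\|_F.
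$$

Together with (S.14), this gives

$$
\|X\|_F^2\le C(\sigma+a)\lambda r_A^{1/2}\|X\|_F+Ca^2\mathcal E.
$$

Solving this quadratic inequality proves Theorem 2.

For Corollary 1, we check that the empty set is admissible. The first condition in (5.1) follows from $\lambda^2\ge V$. Each line has at most $\tau V$ probabilities below $\tau$, and $\tau V\le\lambda$ if $\lambda^2\ge LV$. It has none if $\lambda\ge L/\theta_L$. The particular choices of $\lambda$ are covered because $V\le n/\theta_L$. ∎

### S5 Proofs of Lemma 1 and Theorem 3

*Lemma 1.* The first two claims follow from (1.2) and $\min(1,ky)\le k\min(1,y)$. For the last, write $\min(1,y)=\min_{x\in[0,1]}\{x+(1-x)y\}$. The minimax theorem gives

$$
\Psi(R)=\min_{x\in[0,1]^{n_1\times n_2}}\Big\{\sum x_{ij}+R\max_\ell\sum_{(i,j)\in\ell}\frac{1-x_{ij}}{\theta_{ij}}\Big\}.
$$

Taking $x=1_B$ proves the left inequality. Taking $B=\{x_{ij}>1/2\}$ for an optimal $x$ proves the right one. ∎

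*Proof of (5.3).* We have $\mathcal E(\lambda)\le2\{N(\lambda)+\alpha^2r_M\lambda^2\}$. By Theorem 2 and a union bound, with probability at least $1-Cn^{-2}$,

$$
\|\widehat A_\lambda-A_\star\|_F^2\le C_0a^2\{R_0\lambda^2+N(\lambda)\}\quad\text{for all }\lambda\in\Lambda.
$$

Let $\lambda_0$ be the smallest grid point with $N(\lambda_0)\le R_0\lambda_0^2$. It exists because $N\le n^2$. At every grid point $\lambda\ge\lambda_0$, the squared error is at most $2C_0a^2R_0\lambda^2$. With $C_3=8C_0$, the point $\lambda_0$ therefore satisfies (4.2), and so $\widehat\lambda\le\lambda_0$. Comparing $\widehat A$ with $\widehat A_{\lambda_0}$ gives

$$
\|\widehat A-A_\star\|_F^2\le18C_0a^2R_0\lambda_0^2.
$$

If $\lambda\ge\lambda_0/2$, then $R_0\lambda^2\ge R_0\lambda_0^2/4$. If $1\le\lambda<\lambda_0/2$, then $N(\lambda)\ge N(\lambda_0/2)>R_0\lambda_0^2/4$. The infimum in (5.3) is thus at least $R_0\lambda_0^2/4$, as required.

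*Proof of (5.4).* Let $R$ be either $R_0L$ or $R_0+KL^2$. If $R\ge n_1\wedge n_2$, then $\Psi(R)=n_1n_2$ and the bound is trivial. Otherwise, taking $s_i=R/n_1$ shows that $\Psi(R)\ge R$, so the values of $\lambda$ chosen below are at least one. By Lemma 1, there is a set $B'$ with

$$
|B'|+RV(B')\le2\Psi(R).
$$

For $R=R_0L$, take $\lambda^2=2\Psi(R)/R_0\ge LV(B')$. As in the proof of Corollary 1, $B'$ is admissible. Hence $R_0\lambda^2+N(\lambda)\le4\Psi(R)$.

For $R=R_0+KL^2$, take $\lambda^2=2\Psi(R)/R\ge V(B')$. Adding to $B'$ all entries with $\theta_{ij}<\tau$ makes it admissible. We count the added entries using the row classes of Lemma S2. Put $k=e\tau\lambda^2=eL\lambda$. Each line has at most $k$ entries outside $B'$ with $\theta_{ij}\le e\tau$.

Classes with fewer than $2k$ rows contain at most $2Kk$ rows in total, and hence at most $2Kk^2$ added entries.

Now suppose that an added entry lies in column $j$ and in a class with at least $2k$ rows. Every entry of column $j$ in that class has probability at most $e\tau$. At most $k$ of these entries are outside $B'$, so at least as many are inside. These column segments are disjoint, so the large classes contain at most $|B'|$ added entries.

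It follows that $N(\lambda)\le2|B'|+2e^2KL^2\lambda^2$, and therefore $R_0\lambda^2+N(\lambda)\le C\Psi(R)$. This proves (5.4).

Finally, the exceptional event contributes at most $Ca^2$ to $\mathsf E\|\widehat A-A_\star\|_F^2$. The infimum in (5.3) and the value of $\Psi$ in (5.4) are at least one, so both bounds hold in expectation. ∎

### S6 Proofs of Theorem 4 and Corollary 2

We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Let $S_1,S_2,\dots$ be disjoint sets of entries. Consider the targets that equal $\pm h_l$ on $S_l$, with one free sign for each $l$, and zero elsewhere. Suppose that changing any one sign changes the law of the data by at most $1-\eta$ in total variation. Then every estimator has maximum squared Frobenius risk at least $\eta\sum_l|S_l|h_l^2$.

As in Koltchinskii et al. (2011) and Xi et al. (2024), we fix one factor of the target and vary the other. Here the fixed factor is built from a maximizer in (1.2).

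*Step 1: grouping the columns.* Write $\Psi=\Psi(\nu r_A)$. The function $\min(1,\cdot)$ is subadditive. After transposing if necessary, there is therefore $t\ge0$ with

$$
\|t\|_1\le\nu r_A,\qquad \sum_{i,j}\min(1,t_j/\theta_{ij})\ge\Psi/2.
$$

We may assume $t_j\le1\le\nu$, since truncation at one does not change the sum.

Within each column class of Lemma S2, add columns to a group one at a time, and close the group as soon as its total $t$-mass reaches $\nu$. This produces at most $r_A$ closed groups and at most $K$ leftover groups. Each group has mass at most $2\nu$.

For a row $i$ and a group $J$, put

$$
\bar\theta_{iJ}=\max_{j\in J}\theta_{ij},\qquad k_{iJ}=\min\{|J|,\lfloor\nu/\bar\theta_{iJ}\rfloor\}\ge1.
$$

Since $\theta_{ij}\ge\bar\theta_{iJ}/e$ for $j\in J$,

$$
\sum_{j\in J}\min(1,t_j/\theta_{ij})\le\min(|J|,2e\nu/\bar\theta_{iJ})\le4e\,k_{iJ}.
$$

Keep the $r_A$ groups with the largest values of $\sum_ik_{iJ}$, or all groups if there are fewer. Then

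$$
\sum_{J\text{ kept}}\sum_ik_{iJ}\ge\frac{r_A}{r_A+K}\cdot\frac\Psi{8e}. \tag{S.15}
$$

*Step 2: the noise term.* Suppose that $\sigma>0$. For each kept $J$ and each $i$, give the set $\{i\}\times J$ the value

$$
\pm(\sigma\wedge a)(k_{iJ}/|J|)^{1/2}.
$$

Each group contributes rank one, so these targets satisfy C4. Changing one sign gives a Kullback–Leibler divergence of at most

$$
\frac{2(\sigma\wedge a)^2k_{iJ}\bar\theta_{iJ}}{\sigma^2}\le\frac{2(\sigma\wedge a)^2\nu}{\sigma^2}=2.
$$

The inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ allows $\eta=e^{-2}/2$. Assouad's lemma and (S.15) now give the term $(\sigma\wedge a)^2$ of the theorem. If $\sigma\ge a$, this completes the proof.

*Step 3: the term from unobserved entries.* Suppose that $\sigma<a$, so that $\nu=1$. For each kept $J$, the integers $k_{iJ}$ fall into at most $3L$ dyadic ranges. Hence there are an integer $k_J$ and a set $I_J$ of rows such that

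$$
k_J\le k_{iJ}<2k_J\ \text{ for }i\in I_J,\qquad k_J|I_J|\ge\frac1{6L}\sum_ik_{iJ}.
$$

Fix $J'\subset J$ with $|J'|=k_J$. For each $i\in I_J$, give $\{i\}\times J'$ the value $\pm a$. These targets again satisfy C4.

By (2.1), $1-\theta_{ij}\ge e^{-\kappa\theta_{ij}}$. Also $\sum_{j\in J'}\theta_{ij}\le k_{iJ}\bar\theta_{iJ}\le1$. The set $\{i\}\times J'$ is therefore entirely unobserved with probability at least $e^{-\kappa}$, and we may take $\eta=e^{-\kappa}$. This gives the term $a^2/L$. The larger of the two lower bounds is at least their average, which proves Theorem 4.

For Corollary 2(a), we have $R_0+KL^2\le2\nu r_A$ and $r_A\ge K$. The claim follows from Theorems 3 and 4 and Lemma 1. For (b), Lemma 1 gives $\Psi(R_0L)\le2\alpha^2r_ML\,\Psi(\nu r_A)$, while Theorem 4 gives $\mathfrak R(\Theta_\star)\ge ca^2\Psi(\nu r_A)/(KLn_1n_2)$. ∎

### S7 The examples of Section 5.3

*Power-law missingness.* Constants in this example may depend on $\beta$. Put $k=\lceil q\{R/(q\rho)\}^{1/(1+\beta)}\rceil\le q$, so that $Rq^\beta/\rho\asymp k^{1+\beta}$. Taking $t_j=R/k$ for $j\le k$ gives $\Psi(R)\ge cqk$.

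For the upper bound, symmetry and subadditivity allow us to assume $s=0$. The first $k$ columns contribute at most $qk$. Choose $\gamma$ with $1/(1+\beta)<\gamma<\min(1,1/\beta)$, and use $\min(1,x)\le x^\gamma$. Summing over the rows and then applying Hölder's inequality bounds the contribution of the other columns by

$$
Cq\sum_{j>k}\Big(\frac{t_jq^\beta}{\rho j^\beta}\Big)^\gamma\le Cq\Big(\frac{Rq^\beta}\rho\Big)^\gamma\Big(\sum_{j>k}j^{-\beta\gamma/(1-\gamma)}\Big)^{1-\gamma}\le Cqk.
$$

This proves (5.5).

*Mechanisms of large rank.* Let $n_1=n_2=q=k^2$ be large, and let $r_A=\sigma=a=1$. There are unit vectors $x_1,\dots,x_k$ in dimension $O(L^3)$ whose pairwise inner products are at most $1/L$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Split the rows and the columns into $k$ groups of size $k$. Use the logistic link, with $M_\star$ equal to $-L\langle x_l,x_{l'}\rangle$ on block $(l,l')$. Then C2 holds with $I=[-L,1]$, $\alpha=L+1$ and $\kappa=1+e$. The probabilities are at most $1/q$ on the diagonal blocks and at least $1/4$ elsewhere.

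Taking $s_i=1/q$ gives $\Psi(1)\ge q^{3/2}$. On the other hand, let $\lambda=3k$. Each line has exactly $k$ probabilities below $\tau$, and its sum in (5.1) is at most $4q+k\lambda/L\le\lambda^2$. Hence $N(\lambda)=0$, and Theorem 2 gives $\mathsf E\|\widehat A_\lambda-A_\star\|_F^2=O(qL^4)$.
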